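\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\R{{\mathbb R}}

\begin{document}
\title{On strong stability without ergodic theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider iterations of random Lipschitz maps which form a stationary and
ergodic sequence and which, after a fixed number of steps, contract in
logarithmic mean. The usual proof of their strong stability rests on the
subadditive ergodic theorem. We give a short proof from one inequality for
partial sums and the monotone convergence theorem. It needs no ergodic
theorem, no maximal inequality and no Borel--Cantelli argument. We also show
that a moment condition, left implicit in the theorem of Gy\"orfi, Lovas and
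R\'asonyi, cannot simply be omitted, and that the same proof works whenever
the conclusion survives without it.
\end{abstract}

\section{Introduction}

Let $\mathbf{Z}=\{Z_i\}_{-\infty}^{\infty}$ be a stationary and ergodic
sequence in $\R^q$, and let $F:\R^d\times\R^q\to\R^d$ be measurable. Each
initial vector $v$ determines a process by
\begin{equation}\label{rec}
X_0(v)=v,\qquad X_{n+1}(v)=F(X_n(v),Z_{n+1}),\quad n\ge 0.
\end{equation}
The following notion is due to Gy\"orfi, Lovas and R\'asonyi \cite{GLR}.

\begin{defin}
The class $\{X_n(v),v\in\R^d\}$ is strongly stable if some random vector
$V^*$ has these two properties:
\begin{itemize}
\item[(I)] the process $\{X_n(V^*)\}_0^\infty$ is stationary and ergodic;
\item[(II)] $X_n(V)-X_n(V^*)\to0$ almost surely (a.s.), whatever the random
vector $V$ is.
\end{itemize}
\end{defin}

Theorem 1 in \cite{GLR} derives strong stability from contraction on average.
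In substance the result goes back to Elton \cite{Elt90} and Bougerol
\cite{Bou93}, see also Theorem 2.8 in Straumann and Mikosch \cite{StMi06}.
Brandt \cite{Bra86} and Bougerol and Picard \cite{BoPi92} treated affine
maps, and Diaconis and Freedman \cite{DiFr99} surveyed the independent case.
Recently, Figliaggi, Matias and Pereira \cite{FMP} relaxed Elton's moment
condition.

The proofs of the general result known to us, including those in \cite{GLR}
and \cite{FMP}, share one plan. The iteration is started at time $-n$, and
its values at time $0$ are shown to have summable increments. Each increment
is bounded by a Lipschitz constant times a displacement. The first factor
decays exponentially by the subadditive ergodic theorem of Kingman
\cite{Kin68}, or by its consequence for Lipschitz maps in \cite{Elt90}. The
second grows subexponentially by the Borel--Cantelli lemma. Then the two
rates are compared. Most of the work is inside Kingman's theorem, see Avila
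and Bochi \cite{AvBo} for a short proof of it. Under one-step contraction,
Birkhoff's theorem can take its place.

In this note we keep the classical construction of $V^*$, but we do not
estimate the decay of the increments. We work with their partial sums
instead: if these tended to infinity, then shifting time would change their
expected logarithm, which stationarity forbids. The device of integrating a
recursive inequality for an increasing sequence is borrowed from Garsia's
proof of the maximal ergodic theorem \cite{Gar65}, and from the treatment of
the queue of Loynes \cite{Loy62} in Chapter 2 of Baccelli and Br\'emaud
\cite{BaBr03}. Our contribution is to apply it to the logarithms of the
partial sums, where it deals with the multi-step contraction and the
displacements at once.

Section \ref{sec2} contains the theorem and its complete proof. Section
\ref{sec3}, on which that proof does not depend, discusses the moment
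condition.

\section{Iterations contracting on average}\label{sec2}

Put $F_n=F(\cdot,Z_n)$, and define the negative iteration by
\[
X_n^{(k)}=F_n\circ\dots\circ F_{k+1}(0),\qquad k\le n,
\]
an empty composition being the identity. We write $|\cdot|$ for the Euclidean
norm and $\|g\|=\sup_{x\ne y}|g(x)-g(y)|/|x-y|$ for the Lipschitz constant,
so that $\|g\circ h\|\le\|g\|\,\|h\|$.

Functions of $\mathbf{Z}$ are regarded as random variables on the sequence
space, on which the shift $T$ acts by $Z_i\circ T=Z_{i+1}$. Both $T$ and
$T^{-1}$ preserve the probability. Both are ergodic, that is, an event which
is invariant up to a null set has probability $0$ or $1$. By definition,
\begin{equation}\label{flow}
X_{n+1}^{(k)}=F_{n+1}(X_n^{(k)}),\qquad
X_n^{(k)}\circ T^i=X_{n+i}^{(k+i)}.
\end{equation}

\begin{theorem}\label{main}
Let $\mathbf{Z}$ be stationary and ergodic, and let
\begin{itemize}
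\item[(i)] $\EXP\{\log^+\|F_1\|\}<\infty$,
\item[(ii)] $-\infty\le\EXP\{\log\|F_p\circ\dots\circ F_1\|\}<0$ for some
$p\ge1$,
\item[(iii)] $\EXP\{\log^+|F_1(0)|\}<\infty$.
\end{itemize}
Then $V^*=\lim_{n\to\infty}X_0^{(-n)}$ exists a.s.\ and satisfies (I) and
(II).
\end{theorem}

This is Theorem 1 of \cite{GLR}. Condition (iii), which is Elton's, is not
displayed in the statement there, but the proof there uses it in the
Borel--Cantelli step. Without it the statement is false, see Section
\ref{sec3}.

\begin{proof}[Proof of Theorem \ref{main}]
By (i), we may discard an invariant null set and assume that every $F_n$ is
Lipschitz.

\smallskip
\emph{Step 1: two series.} It is enough to prove that
\begin{equation}\label{sum}
\sum_{j=0}^\infty u_j<\infty\quad\text{a.s.}
\end{equation}
in each of the following cases, where $\ell_j$ and $\theta$ are listed for
later use:
\[
\begin{array}{llll}
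\text{(A)} & u_j=\|F_j\circ\dots\circ F_1\|, & \ell_j=u_j, & \theta=T;\\[4pt]
\text{(B)} & u_j=|X_0^{(-j-1)}-X_0^{(-j)}|, &
\ell_j=\|F_0\circ\dots\circ F_{-j+1}\|, & \theta=T^{-1}.
\end{array}
\]
Indeed, case (B) shows that the limit $V^*$ exists. By \eqref{flow}, we have
$V^*\circ T^n=\lim_{k\to-\infty}X_n^{(k)}$, and then, by continuity,
$V^*\circ T^{n+1}=F_{n+1}(V^*\circ T^n)$ a.s. Hence $X_n(V^*)=V^*\circ T^n$
a.s., which gives (I). Case (A) gives (II), because
\[
|X_n(V)-X_n(V^*)|\le\|F_n\circ\dots\circ F_1\|\,|V-V^*|.
\]

In both cases,
\begin{equation}\label{sub}
u_{i+j}\le \ell_i\cdot(u_j\circ\theta^i),\qquad i,j\ge0.
\end{equation}
In (A) this is the bound on the Lipschitz constant of a composition. In (B)
it holds since $u_j\circ\theta^i=|X_{-i}^{(-i-j-1)}-X_{-i}^{(-i-j)}|$, and
$F_0\circ\dots\circ F_{-i+1}$ maps $X_{-i}^{(k)}$ to $X_0^{(k)}$. Moreover,
$u_0=1$ in (A) and $u_0=|F_0(0)|$ in (B), so (i)--(iii) and stationarity give
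\begin{equation}\label{mom}
\EXP\{\log^+\ell_1\}<\infty,\qquad \EXP\{\log\ell_p\}<0,\qquad
\EXP\{\log^+u_0\}<\infty.
\end{equation}

\smallskip
\emph{Step 2: \eqref{sub} and \eqref{mom} imply \eqref{sum}.} Put
$S_N=1+u_0+\dots+u_{N-1}$ and $S=\lim_N S_N$. By \eqref{sub} with $i=1$ and
induction, every $\log^+u_j$ is integrable, and therefore so is every
$\log S_N$. Summing \eqref{sub} over $j<N$, we get
\begin{equation}\label{key}
S_N\le S_{N+i}\le S_i+\ell_i\cdot(S_N\circ\theta^i).
\end{equation}

Take first $i=1$. Letting $N\to\infty$ shows that
$\{S=\infty\}\subset\{S\circ\theta=\infty\}$. These two events have the same
probability, so by ergodicity $\PROB\{S=\infty\}$ is $0$ or $1$.

Suppose that it is $1$, and take $i=p$. Divide \eqref{key} by
$S_N\circ\theta^p$, which has the same law as $S_N$, to obtain
\begin{equation}\label{log}
0=\EXP\left\{\log\frac{S_N}{S_N\circ\theta^p}\right\}
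\le\EXP\left\{\log\left(\ell_p+\frac{S_p}{S_N\circ\theta^p}\right)\right\}.
\end{equation}
The last integrand is bounded above by the integrable variable
$\log(\ell_p+S_p)$, and it decreases a.s.\ to $\log\ell_p$ as $N\to\infty$.
Monotone convergence yields $0\le\EXP\{\log\ell_p\}$, contrary to
\eqref{mom}. Thus $S<\infty$ a.s.
\end{proof}

\begin{remark}
Ergodicity is used only for $i=1$, and contraction only for $i=p$. This is
why it does not matter that $T^p$ may fail to be ergodic, and why time need
not be cut into blocks of length $p$.
\end{remark}

\begin{remark}
The exponential rate given by the usual proof is not lost. Let
\[
\gamma=\inf_{n\ge1}\frac1n\EXP\{\log\|F_n\circ\dots\circ F_1\|\}
\]
be the Lyapunov exponent, and let $0<a<-\gamma$. Choose $p$ such that
$ap+\EXP\{\log\ell_p\}<0$. Then $e^{aj}u_j$ and $e^{aj}\ell_j$ again satisfy
\eqref{sub} and \eqref{mom}. By Step 2, $\sum_je^{aj}u_j<\infty$ a.s.\ in
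both cases, whence
\[
e^{an}|X_n(V)-X_n(V^*)|\to0\quad\text{and}\quad
e^{an}|X_0^{(-n)}-V^*|\to0\quad\text{a.s.}
\]
Also, the linear structure of $\R^d$ played no role. The proof is valid in
any complete separable metric space, with a base point in place of $0$.
\end{remark}

\section{The displacement condition}\label{sec3}

Conditions (i) and (ii) alone do not imply strong stability. The obstruction
is the familiar one of an autoregression whose noise has no logarithmic
moment. Let $d=q=1$ and $F(x,z)=x/2+z$, and let the $Z_i$ be independent with
$\PROB\{Z_i>2^t\}=1/t$ for $t\ge1$. Then $\|F_1\|=1/2$, so (i) and (ii) hold.
All terms of $X_n(0)=\sum_{j=0}^{n-1}2^{-j}Z_{n-j}$ are positive, so for each
integer $m\ge2$,
\[
\PROB\{X_n(0)\le2^m\}\le\prod_{j=0}^{n-1}\left(1-\frac1{m+j}\right)
=\frac{m-1}{m+n-1}\to0,\qquad n\to\infty.
\]
Hence $X_n(V)=X_n(0)+2^{-n}V\to\infty$ in probability for every $V$, and (I)
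fails.

On the other hand, Figliaggi, Matias and Pereira \cite{FMP} showed, by means
of Lyapunov exponents, that a stationary solution still exists if (iii) is
weakened to condition \eqref{ref} below. Condition (iii) is the case $W=0$.
The proof in Section \ref{sec2} works under \eqref{ref} too, and \eqref{ref}
is necessary. So that proof covers every strongly stable iteration
satisfying (i) and (ii).

\begin{prop}
Let $\mathbf{Z}$ be stationary and ergodic, and let (i) and (ii) hold. The
class $\{X_n(v),v\in\R^d\}$ is strongly stable if and only if
\begin{equation}\label{ref}
\EXP\{\log^+|F_1(W)-W\circ T|\}<\infty
\end{equation}
for some $\R^d$-valued measurable function $W$ of $\mathbf{Z}$.
\end{prop}

\begin{proof}
Given such a $W$, use $F_n\circ\dots\circ F_{k+1}(W\circ T^k)$ in place of
$X_n^{(k)}$. Then \eqref{flow} still holds, and in case (B) we have
$u_0\circ T=|F_1(W)-W\circ T|$. So \eqref{mom} holds, and the proof of
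Theorem \ref{main} applies unchanged.

Conversely, assume strong stability, and return to the original $X_n^{(k)}$.
By (I) and (II), the laws of $X_m(0)$, $m\ge0$, are tight. For $j,m\ge0$,
\[
|X_0^{(-j-m)}-X_0^{(-j)}|\le
\|F_0\circ\dots\circ F_{-j+1}\|\,|X_{-j}^{(-j-m)}|.
\]
By stationarity, for all $\varepsilon,M>0$,
\begin{align*}
&\sup_m\PROB\{|X_0^{(-j-m)}-X_0^{(-j)}|>\varepsilon\}\\
&\qquad\le\PROB\{\|F_j\circ\dots\circ F_1\|>\varepsilon/M\}
+\sup_m\PROB\{|X_m(0)|>M\}.
\end{align*}
The first term on the right tends to $0$ as $j\to\infty$ by case (A), which
did not use (iii). The second tends to $0$ as $M\to\infty$. Thus $X_0^{(-j)}$
is Cauchy in probability, and it converges in probability to a function $W$
of $\mathbf{Z}$. Since $F_1$ is Lipschitz, we may pass to the limit in
$X_0^{(-j-1)}\circ T=F_1(X_0^{(-j)})$. This gives $W\circ T=F_1(W)$ a.s., so
\eqref{ref} holds.
\end{proof}

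\end{document}
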